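# Making Speculative Decoding Drafter-Invariant at the Optimal Number of Decoding Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A speculative decoder is *drafter-invariant* if its output is determined by the target model and the random seed. Known invariant decoders couple the two models one token at a time. When next-token distributions are $\varepsilon$ apart in Hellinger distance, they can need about $\varepsilon L$ rounds for $L$ tokens. Block verification needs only about $\varepsilon^2L$ rounds, but its output changes with the drafter.

We show that invariance does not force this loss. We construct an exact, drafter-invariant decoder that uses $O(\varepsilon^2L)$ expected rounds, with $\exp(O(\log^{3/2}(1/\varepsilon)))$ target queries per round. This round count is worst-case optimal among all lossless decoders. With polynomially many queries per round, we obtain $O(\varepsilon^{2-\delta}L)$ rounds for any fixed $\delta>0$.

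The construction attaches auxiliary variables to a target rollout so that the decoding process, conditioned on that rollout, rarely restarts. It also gives a communication-free coupling of arbitrary autoregressive models that is governed by their sequence-level Hellinger distance. Finally, we prove that invariant samplers without lookahead cannot achieve such a speedup.

## 1 Introduction

Sampling from an autoregressive (AR) language model normally takes one forward pass per token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves passes by letting a cheap *drafter* guess tokens that the *target* checks in parallel. The output has the target distribution for every drafter. For a fixed seed, however, replacing the drafter changes the generated text.

Daliri, Musco and Suresh (2024) introduced *drafter-invariant* decoding to remove this dependence. Both models sample each token with the same Gumbel noise, and a draft token is kept if it equals the target's token. This at most doubles the rejection probability of a single token, so invariance appears to be cheap.

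**Challenges in invariant decoding: errors that do not cancel.** Over many tokens the price is much higher. Suppose the drafter emits fair bits and the target emits bits with bias of order $\varepsilon$. A token-level coupling fails about once in $1/\varepsilon$ positions. Yet the two sequence distributions stay close for about $1/\varepsilon^2$ positions, because the log-likelihood ratios largely cancel. Block verification (Sun et al., 2025) and speculative rejection sampling (Anari et al., 2025) exploit this cancellation. Both use the draft probabilities to decide what to output.

An invariant sampler must fix its output without reference to the drafter, and that output must be predictable by every accurate drafter. Gumbel noise on whole blocks would achieve this, but it needs exponentially many target queries. To our knowledge, the following question was open:

> *Can a drafter-invariant decoder match the round count of sequence-level verification without exponentially many queries?*

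**Our contributions.** We show that it can. To count rounds, we use an idea of Zhao and Cai (2026), who developed it for training drafters. Since the output law does not depend on the drafter, one may fix the output first. Decoding is then a Markov reward process whose state is the start of the current round together with the current position, and expected costs become averages over target rollouts.

Our main construction is a sampler. Any auxiliary variables may be drawn conditionally on the rollout without changing its law. We choose noisy summaries of the rollout's own log-probability. They allow the seed to select a small set of candidates, and they make the conditional process restart rarely.

Our results are the following.

- **A sequence-level coupling without communication.** With $n^{O(1/\sqrt\delta)}$ queries, we sample $n$ tokens exactly from any AR model. Two models that share the seed disagree with probability $O(n^\delta)$ times their Hellinger distance, plus $O(1/n)$. Quasi-polynomially many queries make the factor constant.
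- **An invariant decoder with the optimal round count.** For every target and drafter, the leading term of our bound is the expected sum of *squared Hellinger* distances along a rollout. Token-level methods pay the sum of total variation distances.
- **Lower bounds.** The same sum bounds the cost of block verification from below on every instance, and that of every lossless decoder in the worst case. Invariant samplers without lookahead need nearly $\varepsilon L$ rounds, even with large draft trees.

These results concern what is possible in principle. Our query budgets are far too large for deployment, and we do not prove that they are the smallest possible.

## 2 Preliminaries

For distributions on a countable set, let $\mathsf{TV}$ denote total variation distance, and let
$$
H^2(\mu,\mu'):=1-\sum_v\sqrt{\mu(v)\mu'(v)}=\frac12\sum_v\Big(\sqrt{\mu(v)}-\sqrt{\mu'(v)}\Big)^2 .
$$
We use the elementary bounds
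$$
H^2\le \mathsf{TV}\le\sqrt2\,H,\qquad \mu\{v:\mu'(v)=0\}\le 2H^2(\mu,\mu'). \tag{1}
$$

**Target and draft distributions.** A *model* assigns a next-token distribution on a finite vocabulary to every prefix. Outputs have length $L$, and earlier termination can be represented by padding. For a target $p$ and a drafter $q$, define
$$
h_t(x_{<t}):=H^2\big(p(\cdot\mid x_{<t}),q(\cdot\mid x_{<t})\big),\qquad
\mathcal H(p,q):=\mathbb E_{X\sim p}\sum_{t=1}^L h_t(X_{<t}).
$$
Telescoping $\sum_{x_{\le t}}\sqrt{p(x_{\le t})q(x_{\le t})}$ over $t$ gives the chain rule
$$
H^2(p,q)=\sum_t\sum_{x_{<t}}\sqrt{p(x_{<t})q(x_{<t})}\;h_t(x_{<t})\;\le\;\max_x\sum_t h_t(x_{<t}). \tag{2}
$$
The inequality follows from $\sqrt{pq}\le(p+q)/2$.

**Decoding rounds.** A *query* at a prefix $x$ returns $p(\cdot\mid x)$. A decoder with *budget* $B$ makes at most $B$ parallel queries per round. Drafter evaluations are free, and $\mathcal T$ denotes the number of rounds. A decoder is *lossless* if its output has law $p$. Our decoder never queries a prefix before its ancestors, so its rounds are ordinary tree verification passes.

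**Drafter invariance.** A *sampler* is a map $\Phi(p,\xi)$ of a model and a random seed such that $\Phi(p,\xi)\sim p$ for every $p$. A decoder *computes* $\Phi$ if it outputs $\Phi(p,\xi)$ almost surely for every $p$ and $q$. Such a decoder is lossless and drafter-invariant.

A sampler is *causal* if its $t$-th token depends only on the seed and on the target's distributions at prefixes of length less than $t$. Token-level Gumbel, weighted MinHash and inverse-CDF sampling are all causal.

## 3 Main Results

Section 3.1 defines the auxiliary variables, and Section 3.2 builds the sampler from them. Section 3.3 counts decoding rounds. Section 3.4 gives the lower bounds. All proofs are in Appendix B.

Fix a block length $n=2^m$ with $m\ge1$, and an integer $\sigma\ge1$. Set
$$
K:=(2e^\sigma)^m\le n^{1+3\sigma/2},\qquad
\rho:=\Big(1+\frac{\pi^2}{\sigma^2}\Big)^{m+1}\le(2n)^{15/\sigma^2}. \tag{3}
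$$
The parameter $K$ will control the number of queries, and $\rho$ will control the loss in coupling quality. We first treat one block of $n$ tokens.

### 3.1 Annotated Rollouts

Let
$$
\varphi(z):=\frac1\sigma\cos^2\Big(\frac{\pi z}{2\sigma}\Big)\,\mathbf 1\{|z|<\sigma\}.
$$
For every real $s$, the values $\varphi(s-a)$ form a probability distribution over $a\in\mathbb Z$.

We attach an integer *tag* $a_I$ to each dyadic interval $I\subseteq\{1,\dots,n\}$. After drawing $x_t\sim p(\cdot\mid x_{<t})$, visit the dyadic intervals that end at $t$, from shortest to longest. For each of them, set
$$
s_I:=\begin{cases}\log p(x_t\mid x_{<t}),& I=\{t\},\\ r_{I_0}+r_{I_1},& I\text{ has halves } I_0,I_1.\end{cases}
$$
Then draw $a_I$ with probability $\varphi(s_I-a_I)$, and set
$$
r_I:=s_I-a_I+\log\varphi(s_I-a_I). \tag{4}
$$
Thus $a_I$ is a noisy record of the part of the log-probability that shorter intervals have not recorded. This includes the log-probabilities of their tags.

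Let $y_t$ consist of $x_t$ and the tags of the intervals ending at $t$. Write $P$ for the law of the *annotated rollout* $Y=(Y_1,\dots,Y_n)$. Its tokens have law $p$. Define
$$
\lambda(y_t):=\exp(\text{sum of the tags in }y_t),\qquad
w_p(y_{\le t}):=\frac{P(y_{\le t})}{\prod_{j\le t}\lambda(y_j)}.
$$
The function $\lambda$ does not depend on the model. Nevertheless, its product approximates the probability of every annotated prefix.

**Proposition 1.** *For every model $p$ and every $0\le t\le n$,*
$$
w_p(y_{\le t})\le K\ \text{ for all }y,\qquad \mathbb E_{Y\sim P}\big[1/w_p(Y_{\le t})\big]\le K.
$$

At the same time, the tags do little to distinguish two models.

**Proposition 2.** *Let models $p,p'$ agree on all prefixes of length less than $u$, and let $P,P'$ be their annotated laws. For every $y_{\le u}$ with $P(y_{\le u})>0$ and tokens $x_{\le u}$,*
$$
H^2\big(P(\cdot\mid y_{\le u}),P'(\cdot\mid y_{\le u})\big)\le\rho\,H^2\big(p(\cdot\mid x_{\le u}),p'(\cdot\mid x_{\le u})\big).
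$$

There are $2n-1$ tags, but $\rho$ contains only one factor for each of the $m+1$ scales. The reason is that the two models' values of $s_I$ differ by exactly the log-likelihood ratio accumulated inside $I$. Each tag therefore benefits from all the cancellation within its interval.

### 3.2 The Sampler

Fix $\eta\in(0,1]$ and let $M:=12nK/\eta$. The sampler has three parts.

1. **Shared forest.** The seed specifies $\mathrm{Poisson}(M)$ roots with empty labels. Consider a node labelled $y_{<t}$, where $t\le n$. For each possible symbol $y_t$, it has an independent $\mathrm{Poisson}(\lambda(y_t))$ number of children labelled $y_{\le t}$. This forest does not depend on any model.
2. **Planted tree.** With a separate part of the seed, draw $Y^\circ\sim P$ and form a path labelled by its prefixes. Give each node on the path additional descendants by the rule in part 1.
3. **Selection.** Give each node $v$ of depth $n$ an independent $E_v\sim\mathrm{Exp}(1)$. Write $w_p(v)$ for the weight of its label. The *winner* minimizes $E_v/w_p(v)$ over both structures. Output its tokens.

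Call a node *$p$-live* if its weight is positive. The live nodes form a finite forest, which can be explored from the roots with one query per node of depth less than $n$. We call nodes of depth $n$ *leaves*.

The expected number of shared nodes labelled $y_{\le t}$ is $M\prod_{j\le t}\lambda(y_j)$. Hence, for every $g\ge0$,
$$
\mathbb E\sum_{v\text{ shared, of depth }t}w_p(v)\,g(\text{label of }v)=M\,\mathbb E_{Y\sim P}\,g(Y_{\le t}). \tag{5}
$$
Sums over the forest therefore reduce to averages over one annotated rollout.

**Proposition 3.** *The label of the winner has law exactly $P$. The winner lies in the planted tree with probability at most $\eta$. The expected number of live nodes of depth less than $n$ is at most $nMK$ in the shared forest and at most $n^2K^2$ in the planted tree.*

The planted tree is needed only for exactness. The shared forest provides the coupling.

**Theorem 1 (Sequence-level coupling).** *The sampler $\Phi$ above is exact and makes at most $13n^{3\sigma+4}/\eta$ expected queries. For any two models $p,q$ on $n$ tokens,*
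$$
\Pr_\xi\big[\Phi(p,\xi)\ne\Phi(q,\xi)\big]\le 12\sqrt\rho\,H(p,q)+3\eta .
$$

For constant $\sigma$ and inverse-polynomial $\eta$, the query count is polynomial and $\sqrt\rho=n^{O(1/\sigma^2)}$. For $\sigma=\lceil\pi\sqrt{m+1}\rceil$, we have $\rho\le e$, and the query count is $\exp(O(\log^{3/2}n))/\eta$. Neither bound depends on the vocabulary size.

### 3.3 Invariant Decoding as a Markov Reward Process

Let $L$ be a multiple of $n$. We extend $\Phi$ block by block, with $\eta=1/n$ and an independent seed $\xi_c$ for each prefix $c$ at which a block can start. The drafter is used only to guess which queries $\Phi$ will need.

Within a block, let $p^{(u)}$ be the model that uses $p$ at positions $t\le u$ and $q$ afterwards. Let $P^{(u)}$ be its annotated law. Having reached a $p$-live node at depth $u$, the decoder drafts all descendants that are live under $p^{(u)}$ and queries them in parallel. The draft law thus depends on where the step starts, as in the setting of Zhao and Cai (2026). Here this happens even for an AR drafter.

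Now condition on the annotated output $y$. State $(u,t)$ means that the current step began at depth $u$ and has reached position $t$. Starting from $(0,1)$, the transitions for $t<n$ are
$$
(u,t)\longrightarrow\begin{cases}(u,t+1)&\text{at cost }0,\ \text{ if }P^{(u)}(y_{\le t})>0,\\ (t,t+1)&\text{at cost }1,\ \text{ otherwise.}\end{cases} \tag{6}
$$
Let $R(y)$ be one plus the total cost. This is the number of steps needed to discover a live shared leaf labelled $y$.

**Proposition 4.** *For every target and drafter,*
$$
\mathbb E_{Y\sim P}\,R(Y)\le 2+8\rho\;\mathbb E_{X\sim p}\sum_{t=1}^n h_t(X_{<t}).
$$

Certifying the winner also requires exploring the losing branches, on which the drafter may be poor. Algorithm 1 in Appendix A explores them in the background, while it continues from the best leaf found so far. Their delay is then paid only once.

**Theorem 2 (Expected decoding rounds).** *Let $B\ge13n^{3\sigma+6}$. Algorithm 1 computes $\Phi$, and for every target $p$ and drafter $q$,*
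$$
\mathbb E[\mathcal T]\le 16\rho\,\mathcal H(p,q)+\frac{6L}{n}+2n .
$$

**Corollary 1.** *Let $\varepsilon\in(0,1/2]$, let $n$ be the least power of two with $n\ge\varepsilon^{-2}$, and let $L\ge n^2$ be a multiple of $n$. There are drafter-invariant decoders that satisfy the following for all pairs with $\mathcal H(p,q)\le\varepsilon^2L$:*

1. *$\mathbb E[\mathcal T]\le52\,\varepsilon^2L$, with budget $\exp(O(\log^{3/2}(1/\varepsilon)))$;*
2. *for any $\delta\in(0,1]$, $\mathbb E[\mathcal T]\le40\,\varepsilon^{2-\delta}L$, with budget $\varepsilon^{-O(1/\sqrt\delta)}$.*

Two features of these bounds deserve comment.

- *Only average accuracy matters.* The drafter may be arbitrarily bad at some prefixes. We assume neither stationarity nor bounded likelihood ratios.
- *One sampler serves all drafters.* Once $n$ and $\sigma$ are fixed, the text is a function of the target and the seed. Replacing the drafter changes only the cost of producing it.

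### 3.4 Optimality, and Suboptimality of Causal Samplers

A *single-draft decoder* draws one fresh draft from $q$ in each round. It commits a prefix of the draft and at most one further token. Given the history at the start of any round, the rest of its output must follow the target law. Token verification and block verification are of this form.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $B,L\ge2$.*

*(a) For every pair $(p,q)$, every single-draft decoder has $\mathbb E[\mathcal T]\ge\mathcal H(p,q)$.*

*(b) On a vocabulary of size $BL^2+1$, every lossless decoder with budget $B$ has $\mathbb E[\mathcal T]\ge\varepsilon^2L-1$ on some pair with $h_t\le\varepsilon^2$ everywhere.*

*(c) On a binary vocabulary, every decoder with budget $B$ that computes a causal sampler has*
$$
\mathbb E[\mathcal T]\ge\frac{\varepsilon L-1}{\lceil\log_2(BL^2)\rceil}
$$
*on some pair with $h_t\le\varepsilon^2$ everywhere.*

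By (a), when $\rho\le e$ our decoder is within a constant factor of block verification on every instance, apart from the additive terms in Theorem 2. By (b), the first bound of Corollary 1 is optimal up to a constant, even if invariance is dropped.

Part (c) shows that the gain does not come from the large budget alone. For $L=n^2$, our decoder takes $O(\varepsilon^{-2})$ rounds. With the same budget, every causal sampler needs $\varepsilon^{-3}/\mathrm{polylog}(1/\varepsilon)$ rounds in the worst case.

## 4 Related Work

### 4.1 Literature Review

**Verification and round counts.** Yin et al. (2024) express the expected number of rejections under token verification as a sum of TV distances. Zhao and Cai (2026) handle drafters that depend on the round start by conditioning on the output. The state space in (6) is theirs, but they do not study invariance. Sun et al. (2025) introduce block verification, and Thomas et al. (2026) extend it to several draft paths. Anari et al. (2025) use sequence-level acceptance for parallel sampling, and the biased-bit example in our introduction appears in their paper.

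**Coupling without communication.** Correlated sampling goes back to Broder (1997), Kleinberg and Tardos (2002), and Holenstein (2007). It achieves disagreement probability $2\mathsf{TV}/(1+\mathsf{TV})$, which is worst-case optimal (Bavarian et al., 2020). On sequences, the standard protocols take exponential time. Barak et al. (2008) combine them with Hellinger distance to round parallel repetitions of unique games.

Daliri et al. (2024) apply correlated sampling token by token, and Rowan et al. (2025) extend this to lists of drafts. Zeng and Zanette (2026) use the verifier's random draws when scoring draft trees. Theorem 3(c) limits what any choice of draft tree can gain while the sampler remains causal.

**Tools used in the construction.** Several ingredients are borrowed.

- Attaching a rounded log-weight to a sample appears in consistent weighted sampling (Ioffe, 2010).
- Noisy sums over dyadic intervals come from the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).
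- The squared cosine is the classical minimizer of Fisher information on an interval; see Bickel (1981).
- The planted path is the size-biased tree of Lyons et al. (1995), used as in conditional sequential Monte Carlo (Andrieu et al., 2010) with Poisson resampling (Cąkała et al., 2021). Pan (2026) also discusses resampling around an exact target block in speculative decoding.

The new ingredients are the recursion (4), in which tags account for their own probabilities, its Hellinger bound, and the resulting forest that all models can share.

### 4.2 Comparison of Decoders

Table 1 lists worst-case rates for long outputs when $h_t\le\varepsilon^2$ everywhere. Block verification accepts $k$ tokens with probability $\mathbb E_{X\sim p}\min_{0\le j\le k}q(X_{\le j})/p(X_{\le j})$. This stays bounded away from zero for $k$ up to a small multiple of $\varepsilon^{-2}$, which gives its entry.

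| Decoder | Invariant | Rounds | Budget |
|---|---|---|---|
| Token verification | no | $\Theta(\varepsilon L)$ | $O(\varepsilon^{-1})$ |
| Block verification | no | $\Theta(\varepsilon^2L)$ | $O(\varepsilon^{-2})$ |
| Token-level Gumbel coupling | yes | $\Theta(\varepsilon L)$ | $O(\varepsilon^{-1})$ |
| Any causal sampler (Theorem 3) | yes | $\Omega(\varepsilon L/\log(BL))$ | any $B$ |
| **This work** | yes | $O(\varepsilon^{2-\delta}L)$ | $\varepsilon^{-O(1/\sqrt\delta)}$ |
| **This work** | yes | $\Theta(\varepsilon^2L)$ | $\exp(O(\log^{3/2}(1/\varepsilon)))$ |

*Table 1: Round counts with and without drafter invariance.*

## 5 Conclusion

Given a quasi-polynomial budget, drafter invariance costs only a constant factor in the worst-case number of decoding rounds. Given a polynomial budget, it costs at most an arbitrarily small power of $1/\varepsilon$. Both guarantees require a sampler that looks ahead.

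Two questions remain. First, we do not know whether a polynomial budget suffices for a constant factor. The optimality of the binary tree mechanism for private counting (Bairaktari et al., 2026) hints at an obstacle, but it implies no lower bound in our model. Second, it would be useful to know how much of the gain survives with the small draft trees used in practice.

## References

- Anari, Baronio, Chen, Haqi, Koehler, Li and Vuong (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
- Andrieu, Doucet and Holenstein (2010). Particle Markov chain Monte Carlo methods. *JRSS B*.
- Bairaktari, Dahl and Larsen (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- Barak, Hardt, Haviv, Rao, Regev and Steurer (2008). Rounding parallel repetitions of unique games. *FOCS*.
- Bavarian, Ghazi, Haramaty, Kamath, Rivest and Sudan (2020). Optimality of correlated sampling strategies. *Theory of Computing*.
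- Bickel (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*.
- Broder (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- Cąkała, Miasojedow and Niemiro (2021). Particle MCMC with Poisson resampling: parallelization and continuous time models. *JCGS*.
- Chan, Shi and Song (2011). Private and continual release of statistics. *ACM TISSEC*.
- Chen, Borgeaud, Irving, Lespiau, Sifre and Jumper (2023). Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- Daliri, Musco and Suresh (2024). Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.
- Dwork, Naor, Pitassi and Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Holenstein (2007). Parallel repetition: simplifications and the no-signaling case. *STOC*.
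- Ioffe (2010). Improved consistent sampling, weighted MinHash and L1 sketching. *ICDM*.
- Kleinberg and Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. *JACM*.
- Leviathan, Kalman and Matias (2023). Fast inference from transformers via speculative decoding. *ICML*.
- Lyons, Pemantle and Peres (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*.
- Pan (2026). The budget decides the drafter: cross-entropy rates for speculative decoding. arXiv:2612.04869.
- Rowan, Phan and Khisti (2025). List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632.
- Sun, Mendlovic, Leviathan, Aharoni, Ro, Beirami and Suresh (2025). Block verification accelerates speculative decoding. *ICLR*.
- Thomas, Hidary and Pal (2026). Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961.
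- Yin, Chen, Huang and Wang (2024). A theoretical perspective for speculative decoding algorithm. *NeurIPS*.
- Zeng and Zanette (2026). Speculative decoding is less speculative than you think. arXiv:2611.27891.
- Zhao and Cai (2026). Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411.

## A Drafter-Invariant Decoding Algorithm

A *job* computes the block that follows a prefix $c$. It uses the seed $\xi_c$, and both models are conditioned on $c$. Its *frontier* initially consists of the shared roots.

**One step of a job.**

1. For each frontier node $v$, of depth $u$ say, let $D(v)$ consist of $v$ and its descendants that are live under $p^{(u)}$. Computing $D(v)$ needs only the drafter, the seed, and earlier answers along the path to $v$.
2. Query the token prefixes of all nodes of depth less than $n$ in the sets $D(v)$. Also query the live nodes on the first unqueried level of the planted tree.
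3. Compute the $p$-live children of all queried $p$-live nodes, with their weights. Those of depth $n$ are now *discovered*.
4. Let the new frontier consist of the shared children from item 3 that have depth less than $n$ and lie in no $D(v)$.

Frontier nodes in step $j$ have depth at least $j-1$. So after $n$ steps every live leaf has been discovered, and the job is *finished*. At any time, its *provisional winner* is the discovered leaf with the smallest $E_v/w_p(v)$, if there is one.

**Algorithm 1.** Repeat the following.

1. Starting from the empty prefix, repeatedly append the tokens of the current job's provisional winner. Stop at a prefix $c$ that has length $L$ or has no provisional winner.
2. If $|c|=L$ and all jobs along this chain are finished, output $c$ and halt.
3. If $|c|<L$ and the job for $c$ has not started, start it.
4. Advance all started, unfinished jobs by one step. Split their queries into rounds of at most $B$ queries.

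## B Proofs

### B.1 Two Facts About the Tags

**The kernel.** Write $\varphi_s(a):=\varphi(s-a)$. The $2\sigma$ values of $s-a$ in $[-\sigma,\sigma)$ form $\sigma$ pairs $\{z,z+\sigma\}$. In each pair, the two squared cosines sum to one, and so do the corresponding squared sines. The first fact shows that $\varphi_s$ is a distribution. The second shows that the continuous curve $s\mapsto\sqrt{\varphi_s}\in\ell^2(\mathbb Z)$ has squared speed $\frac{\pi^2}{4\sigma^3}\cdot\sigma$ at every non-integer $s$. Therefore
$$
H^2(\varphi_s,\varphi_{s'})\le\frac{\pi^2}{8\sigma^2}(s-s')^2. \tag{7}
$$

**The recursion.** Regard an annotated rollout as a sequence of single draws, each a token or a tag. A draw *belongs to* $I$ if it is a token at a position in $I$, or a tag $a_J$ with $J\subseteq I$. The draws belonging to $I$ are consecutive, and $a_I$ is the last of them.

Let $\ell_I$ be the sum of their conditional log-probabilities, and let $\ell_I^-$ be the same sum without the term for $a_I$. Induction on $|I|$ using (4) gives
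$$
s_I=\ell_I^--\sum_{J\subsetneq I}a_J,\qquad r_I=\ell_I-\sum_{J\subseteq I}a_J. \tag{8}
$$

### B.2 Proof of Proposition 1

The case $t=0$ is trivial, as is the first claim when $P(y_{\le t})=0$. Otherwise, split $\{1,\dots,t\}$ into its maximal dyadic intervals $I_1,\dots,I_k$, from left to right. Then $k\le m$. Every draw in $y_{\le t}$ belongs to exactly one of these intervals, so (8) gives
$$
w_p(y_{\le t})=\exp(r_{I_1}+\dots+r_{I_k}).
$$
Since $\varphi\le1$, we have $r_I\le\sigma$. Hence $w_p\le e^{\sigma m}\le K$.

Given all draws before $a_I$, the expectation of $e^{-r_I}$ is
$$
\sum_{a:\,|s_I-a|<\sigma}e^{a-s_I}\le\frac{e^\sigma}{1-e^{-1}}\le2e^\sigma .
$$
Applying this to $I_k,I_{k-1},\dots,I_1$ in turn gives $\mathbb E[1/w_p]\le(2e^\sigma)^k\le K$. ∎

### B.3 Proof of Proposition 2

All laws below are conditioned on $y_{\le u}$. Apply the identity in (2) to the remaining single draws. It writes $H^2(P,P')$ as a sum of nonnegative terms, one for each draw.

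Let $d(I)$ be the sum of the terms of the remaining draws that belong to $I$. Let $d^-(I)$ be that sum without the term for $a_I$. Both are zero if $I$ ends at or before $u$. We claim that
$$
d(I)\le\Big(1+\frac{\pi^2}{\sigma^2}\Big)d^-(I). \tag{9}
$$

Suppose $I$ ends after $u$. Fix a history $z$ of the draws preceding the first remaining draw of $I$, with $G(z):=\sqrt{P(z)P'(z)}>0$. Let $v$ denote the string of remaining draws of $I$ before $a_I$, and let $\mu,\mu'$ be its two conditional laws given $z$. By (2), the history $z$ contributes $G(z)H^2(\mu,\mu')$ to $d^-(I)$.

Draws inside $y_{\le u}$ have the same conditional probabilities under both models. So whenever $\mu(v)\mu'(v)>0$, equation (8) gives
$$
s_I-s_I'=\log\frac{\mu(v)}{\mu'(v)}.
$$
For $\alpha,\beta>0$, we have
$$
(\sqrt\alpha-\sqrt\beta)^2=4\sqrt{\alpha\beta}\,\sinh^2\Big(\tfrac14\log\tfrac\alpha\beta\Big)\ge\tfrac14\sqrt{\alpha\beta}\,\log^2\tfrac\alpha\beta .
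$$
Combining this with (7), the contribution of $z$ to the term for $a_I$ is at most
$$
G(z)\,\frac{\pi^2}{8\sigma^2}\sum_{v:\,\mu(v)\mu'(v)>0}\sqrt{\mu(v)\mu'(v)}\,\log^2\frac{\mu(v)}{\mu'(v)}
\;\le\; G(z)\,\frac{\pi^2}{\sigma^2}H^2(\mu,\mu').
$$
Summing over $z$ proves (9).

If $I$ has halves $I_0,I_1$, then $d^-(I)=d(I_0)+d(I_1)$. If $I=\{t\}$, then $d^-(I)$ is the term for the token $x_t$. Applying (9) on each of the $m+1$ scales yields
$$
H^2(P,P')\le\rho\sum_{t>u}\sum_{y_{<t}}\sqrt{P(y_{<t})P'(y_{<t})}\;H^2\big(p(\cdot\mid x_{<t}),p'(\cdot\mid x_{<t})\big).
$$
Fix the tokens $x_{<t}$ and sum over the tags. By Cauchy–Schwarz, the square roots sum to at most $\sqrt{p(x_{<t})p'(x_{<t})}$. The identity in (2) then bounds the right side by $\rho H^2(p,p')$. ∎

### B.4 Proof of Proposition 3

**Exactness.** Keep only the live nodes. Order the shared roots, and order each group of siblings with a common label. Let $\Pi$ be the law of this ordered shared forest.

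Now add the planted tree, inserting each node of the planted path at a uniformly random position in its group. This ordering does not affect the winner. If a group has Poisson rate $\lambda$, the probability that it ends up with $k$ members and the planted one in a given position is
$$
\frac1k\cdot\frac{e^{-\lambda}\lambda^{k-1}}{(k-1)!}=\frac1\lambda\cdot\frac{e^{-\lambda}\lambda^k}{k!}.
$$
All other groups have their usual law. So the probability that the combined forest is $F$, and that the planted path ends at a leaf $v$ labelled $y$, equals
$$
P(y)\,\frac{\Pi(F)}{M\prod_t\lambda(y_t)}=\frac{\Pi(F)\,w_p(v)}{M}. \tag{10}
$$
Given $F$, the planted leaf is thus distributed in proportion to $w_p$. The winner of the exponential race has the same conditional law. Its label therefore has the law of $Y^\circ$, which is $P$.

**The planted tree rarely wins.** Let $Z$, $Z_0$ and $Z_1$ be the total leaf weights of the shared forest, the planted tree and a single ordinary tree. An ordinary subtree whose root is labelled $y_{\le u}$ has expected leaf weight $w_p(y_{\le u})$. Thus $\mathbb EZ_1=1$, and
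$$
\mathbb EZ_0=\sum_{u=0}^n\mathbb E\,w_p(Y^\circ_{\le u})\le2nK.
$$
The calculation behind (10), applied to one tree, shows that the planted tree has density $Z_1$ relative to an ordinary tree. Hence $\mathbb EZ_1^2=\mathbb EZ_0$.

The compound Poisson variable $Z$ therefore has mean $M$ and variance at most $2nKM$. By Chebyshev's inequality,
$$
\Pr[Z<M/2]\le 8nK/M. \tag{11}
$$
The planted tree wins with probability
$$
\mathbb E\frac{Z_0}{Z_0+Z}\le\frac{8nK}M+\frac{4nK}M=\eta.
$$

**Size.** Take $g=1/w_p$ on live labels in (5). By Proposition 1, each level of the shared forest has at most $MK$ live nodes in expectation.

An ordinary subtree rooted at a live label $y_{\le u}$ has an expected $w_p(y_{\le u})\,\mathbb E[1/w_p(Y_{\le t})\mid y_{\le u}]$ live nodes at depth $t$. Averaged over $y_{\le u}=Y^\circ_{\le u}$, this is at most $K^2$. There are at most $n^2$ pairs $0\le u\le t<n$. ∎

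### B.5 Proof of Theorem 1

Exactness follows from Proposition 3. So does the query bound, since $nMK+n^2K^2\le13n^2K^2/\eta$ and (3) applies.

We recall the standard bound for exponential races. Two races with the same variables $E_v$ and normalized weights $\mu,\mu'$ both select a point $v$ of their common support with probability
$$
\Big(\sum_j\max\Big\{\frac{\mu_j}{\mu_v},\frac{\mu'_j}{\mu'_v}\Big\}\Big)^{-1}\ge\frac{\min\{\mu_v,\mu'_v\}}{1+\mathsf{TV}(\mu,\mu')}.
$$
Summing over $v$, they disagree with probability at most $2\mathsf{TV}(\mu,\mu')=\|\mu-\mu'\|_1$.

Condition on the shared forest. Let $w_p,w_q$ be its vectors of leaf weights, with totals $Z,Z'$, and suppose $Z\ge M/2$. The best shared leaves under $p$ and $q$ differ with probability at most
$$
\Big\|\frac{w_p}Z-\frac{w_q}{Z'}\Big\|_1\le\frac{2\|w_p-w_q\|_1}{Z}\le\frac{4\|w_p-w_q\|_1}{M}.
$$
If $Z'=0$, the last expression exceeds one, so it is still a valid bound.

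Let $Q$ be the annotated law of $q$. Counting expected leaves by label, as in (5), gives $\mathbb E\|w_p-w_q\|_1=2M\,\mathsf{TV}(P,Q)$. By (1) and Proposition 2, this case contributes at most
$$
8\,\mathsf{TV}(P,Q)\le 8\sqrt{2\rho}\,H(p,q)\le12\sqrt\rho\,H(p,q).
$$
The outputs can also differ if $Z<M/2$, or if the planted tree wins in either run. Each of these three events has probability at most $\eta$, by (11) and Proposition 3. ∎

### B.6 Proof of Proposition 4

Let $u_0=0$. Given $u_k<n$, let $u_{k+1}$ be the first $t>u_k$ with $P^{(u_k)}(Y_{\le t})=0$, or $n$ if there is none. These are stopping times for $Y$, and $R$ is the first $k$ with $u_k=n$.

Condition on $u_k=u<n$ and on $Y_{\le u}$. Let $\tau$ be the first $t>u$ with
$$
\sum_{j=u+1}^th_j(X_{<j})>\frac1{4\rho},
$$
or $n$ if there is none. Call the step *long* if $u_{k+1}\ge\tau$.

Whether $t<\tau$ is determined by $X_{<t}$. So we may define a model $p'$ that uses $q$ at positions $u<t<\tau$ and uses $p$ elsewhere. By (2), the continuations under $p$ and $p'$ have squared Hellinger distance at most $1/(4\rho)$. By Proposition 2, their annotated continuations have squared Hellinger distance at most $1/4$. By (1), $P'(Y)>0$ with conditional probability at least $1/2$.

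On that event, $P^{(u)}(Y_{\le t})=P'(Y_{\le t})>0$ for all $u<t<\tau$, so the step is long. Summing over $k$ gives
$$
\mathbb E[\text{number of long steps}]\ge\tfrac12\,\mathbb ER.
$$
The steps cover disjoint sets of positions. Every long step with $u_{k+1}<n$ covers positions whose values $h_t$ sum to more than $1/(4\rho)$. So there are at most $1+4\rho\sum_th_t(X_{<t})$ long steps. Taking expectations completes the proof. ∎

### B.7 Proofs of Theorem 2 and Corollary 1

**Correctness.** The provisional winner of a finished job is its true winner. So the output of Algorithm 1 is $\Phi(p,\xi)$ for every drafter.

**Number of iterations.** Let $c_1,\dots,c_{L/n}$ be the prefixes at which the blocks of $\Phi(p,\xi)$ start. Let $S_b\le n$ be the number of its own steps that job $c_b$ needs to discover its true winner. From then on, its provisional winner never changes.

By induction on $b$, job $c_b$ starts no later than iteration $1+\sum_{j<b}S_j$. Every job finishes in $n$ steps. Hence the number $N$ of iterations before halting satisfies
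$$
N\le n+\sum_bS_b.
$$

If the winner of job $c_b$ is shared and has label $Y$, its ancestors enter the frontier at the depths $u_0,\dots,u_{R-1}$ of Appendix B.6. Thus $S_b=R(Y)$ in this case.

The prefix $c_b$ depends only on the seeds of shorter prefixes. So Proposition 3 applies conditionally on $c_b$: the winner's label has the annotated target law, and the winner is planted with probability at most $1/n$. Therefore
$$
\mathbb E[S_b\mid c_b]\le\mathbb E[R(Y)\mid c_b]+1.
$$
Applying Proposition 4 and summing over the blocks gives
$$
\mathbb EN\le 8\rho\,\mathcal H(p,q)+\frac{3L}n+n. \tag{12}
$$

**Number of rounds.** Fix a prefix $c$, and run its job to completion. For each $u$, the sets $D(v)$ with $v$ at depth $u$ are disjoint. They consist of shared nodes that are live under the fixed model $p^{(u)}$. By Proposition 3 applied to that model, they cause at most $nMK$ expected queries.

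Sum over the $n$ values of $u$ and add the planted tree. Since $M=12n^2K$, the job makes at most
$$
n^2MK+n^2K^2\le13n^4K^2\le B
$$
expected queries.

The seed $\xi_c$ is not read before job $c$ starts. So the event that the job starts is independent of its query count when run to completion. At most one job starts per iteration. The total number of queries $N_{\mathrm{qry}}$ therefore satisfies $\mathbb EN_{\mathrm{qry}}\le B\,\mathbb EN$.

Finally, $\mathcal T\le N+N_{\mathrm{qry}}/B$. Hence $\mathbb E\mathcal T\le2\,\mathbb EN$, and (12) proves Theorem 2.

**The corollary.** Since $L\ge n^2$, the additive terms are at most $8L/n\le8\varepsilon^2L$. For part 1, take $\sigma=\lceil\pi\sqrt{m+1}\rceil$, so that $16\rho\le16e<44$. For part 2, take $\sigma=\lceil\sqrt{30/\delta}\rceil$. Since $n\le2\varepsilon^{-2}$, equation (3) gives $\rho\le(4\varepsilon^{-2})^{\delta/2}\le2\varepsilon^{-\delta}$. In both cases, use the budget $13n^{3\sigma+6}$. ∎

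### B.8 Proof of Theorem 3

**Part (a).** Condition on the history at the start of a round, with committed prefix $c$. The round commits position $|c|+k+1$ only if its first $k$ draft tokens are accepted. The probability that they are accepted and equal a given string $x$ is at most
$$
\min\{p(x\mid c),q(x\mid c)\}\le\sqrt{p(x\mid c)\,q(x\mid c)}.
$$
By (2), the expected sum of $h_t$ over the positions committed in this round is at most $H^2(p(\cdot\mid c),q(\cdot\mid c))\le1$, where the two laws are those of the full continuations. Summing over rounds gives $\mathcal H(p,q)\le\mathbb E\mathcal T$.

**Part (b).** Let $J=BL^2$, and use the vocabulary $\{0,\dots,J\}$. For each prefix $x$, draw an independent uniform $\theta_x\in\{1,\dots,J\}$. The target emits $\theta_x$ with probability $\varepsilon^2$ and emits $0$ otherwise. The drafter always emits $0$. Then $h_t=1-\sqrt{1-\varepsilon^2}\le\varepsilon^2$.

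Call a string *valid* if it has positive target probability. Its *rank* is its number of nonzero tokens. Treat the output as a single query in round $\mathcal T+1$. Let $G_r$ be the event that, for each $j\le r$, round $j$ contains no valid string of rank at least $j$.

Let $A$ be the set of valid prefixes of rank $r-1$. It is determined by the values of $\theta$ at prefixes of smaller rank. Condition on the decoder's randomness and on $\theta$ outside $A$. The values on $A$ remain independent and uniform.

On $G_{r-1}$, no prefix in $A$ was queried before round $r$. The queries in round $r$ thus coincide with those of a run in which the values on $A$ are replaced by constants. The latter queries are fixed by the conditioning. Each is valid with rank at least $r$ with probability at most $1/J$, because its $r$-th nonzero token must match a value of $\theta$ on $A$. Hence $\Pr[G_{r-1}\setminus G_r]\le B/J$, and $\Pr[G_L]\ge1-1/L$.

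The output is valid almost surely. On $G_L$, its rank is at most $\mathcal T$. Its rank is always at most $L$ and has mean $\varepsilon^2L$. Therefore $\mathbb E\mathcal T\ge\varepsilon^2L-1$ on average over $\theta$, and so also for some $\theta$.

**Part (c).** Let $q$ emit fair bits. For each prefix $x$, draw an independent uniform sign $\theta_x$, and set $p(1\mid x)=(1+\varepsilon\theta_x)/2$. Then $h_t\le\varepsilon^2$. We include any private randomness of the decoder in the seed.

*There are many pivotal prefixes.* By causality, flipping the sign at $X_{<t}$ leaves $X_{<t}$ unchanged. Call this prefix *pivotal* if the flip changes $X_t$. Whether it is pivotal does not depend on its own sign.

Given the seed and all other signs at prefixes of length less than $t$, the sign at $X_{<t}$ is uniform. Non-pivotal prefixes therefore contribute zero to $\mathbb E[\theta_{X_{<t}}(2X_t-1)]$. By exactness, this expectation equals $\varepsilon$. So $X_{<t}$ is pivotal with probability at least $\varepsilon$.

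List the pivotal prefixes in order as $v_1,\dots,v_W$. Then $\mathbb EW\ge\varepsilon L$. Almost surely, the decoder queries every $v_i$. Otherwise, flipping one sign would change $\Phi$ without changing the decoder's output.

*Each round passes few of them.* Let $k=\lceil\log_2(BL^2)\rceil$. Let $G_r$ now be the event that, for each $j\le r$, round $j$ queries no $v_i$ with $i>jk$.

Fix $r$. Generate $\theta$ from an array $\alpha$ of independent uniform signs, in order of prefix length. Copy $\alpha$ everywhere, except that each pivotal prefix $v_i$ with $i>rk$ receives a fresh fair sign. This is well defined because being pivotal depends only on the seed and on other signs of no greater length. The resulting $\theta$ is uniform.

Condition on $\alpha$ and the seed. Each fresh sign determines the next token bijectively, so at most one sequence of fresh signs leads to any given prefix. If that prefix is some $v_i$ with $i>(r+1)k$, the sequence has length at least $k$. Thus any fixed prefix is such a $v_i$ with probability at most $2^{-k}$.

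On $G_r$, the runs on $\theta$ and on $\alpha$ receive the same answers for $r$ rounds. They therefore make the same queries in round $r+1$. The queries of the run on $\alpha$ are fixed by the conditioning, so
$$
\Pr[G_r\setminus G_{r+1}]\le B2^{-k}\le L^{-2}.
$$
Hence $\Pr[G_L]\ge1-1/L$. On $G_L$ we have $W\le k\mathcal T$, and always $W\le L$. It follows that $k\,\mathbb E\mathcal T\ge\varepsilon L-1$ on average over $\theta$, and so also for some $\theta$. ∎
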